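# Irreversibility Sets the Sample Complexity of Policy Evaluation with Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for policy evaluation with general smooth models concern stationary points. They do not say how much data is needed to learn the value function. We answer this question for models with $d$ parameters and bounded derivatives, in the favorable case where the projected Bellman error controls the value error. Up to logarithmic factors, the minimax squared error from $m$ transitions is

$$\min\{\,d/m,\ \eta+1/\sqrt m\,\},$$

where $\eta$ is the total variation distance between a stationary transition and its time reversal. Linear models do not incur the term $\eta$. Nonlinearity is therefore statistically free on reversible chains. On irreversible chains, it can keep every estimator at error of order $\eta$ until $m$ is of order $d/\eta$, regardless of running time. The same construction shows that stochastic fixed point problems, unlike stochastic stationary point problems, have no dimension-free sample complexity.

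## 1 Introduction

Temporal-difference (TD) methods estimate a value function by solving a projected Bellman equation. With nonlinear models they can diverge [1], which led Maei et al. [2] to minimize the mean squared projected Bellman error (MSPBE) instead. Wai et al. [3] studied the offline version of this problem. They replaced the MSPBE by a primal-dual average over $m$ transitions and bounded the number of gradient calls needed to reach a stationary point of that average.

This leaves open how large $m$ must be. For norm-bounded linear models, the answer does not depend on the number of parameters [4]. The same holds in smooth non-convex supervised learning whenever a small gradient implies a small excess risk. One might expect the analogous statement here: if a small MSPBE implies a small value error, then the parameter count should not matter.

We show that this expectation is correct for reversible chains and false in general. Our contributions are as follows.

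- We prove a lower bound of order $\min\{\eta,d/m\}$ for all estimators, including those that use Monte Carlo returns, replay the data without limit, or output functions outside the model. In the hard instances, the chain mixes in constant time and the projected Bellman equation has exactly one solution, which represents the true value function.
- We give two estimators that together match the lower bounds for every $(m,d,\eta)$, up to logarithms. One solves the empirical primal-dual problem globally. The other is a single-pass variance reduced method.

**Related Work** Rates for stationary points of the nonlinear MSPBE appear in [3, 5]. Value error bounds are known for linear models [4] and nearly linear networks [6]. Ollivier [7] showed that TD is a gradient method on reversible chains, and Brandfonbrener and Bruna [8] related its convergence to the degree of reversibility. Those two papers study the dynamics of TD, whereas our lower bound concerns the information in the data.

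Our construction draws on three earlier ideas. Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis [9], with a Euclidean version by Rubinstein [10]. Letting each sample contain a random half of exponentially many features comes from Feldman [11]. Making informative samples rare is the device of Ehrenfeucht et al. [12].

**Organization** §2 sets up the problem and §3 describes the estimators. §4 states the main theorem and derives it from six lemmas, which are proved in the supplementary material.

## 2 Markov Reward Process and Smooth Function Approximation

Fixing the policy in a Markov decision process gives a Markov reward process. From a state $s$, it draws a reward $r\in[-1,1]$ and a next state $s'$. Let $P$ be the transition kernel, $\mu$ its stationary law, $\gamma\in(0,1)$ the discount factor and $V^\star$ the value function. We observe a stationary trajectory $(s_1,r_1,\dots,s_m,r_m,s_{m+1})$. Expectations over $(s,r,s')$ refer to one stationary transition, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The *irreversibility* of the chain is

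$$\operatorname{irr}(P):=\operatorname{TV}\big(\operatorname{Law}(s,s'),\operatorname{Law}(s',s)\big).$$

### 2.1 The Projected Bellman Error

A model is a known family $\{V_\theta:\theta\in\Theta\}$, where $\Theta$ is the unit ball of $\mathbb R^d$. Put

$$g_\theta=\nabla_\theta V_\theta,\qquad \delta_\theta=r+\gamma V_\theta(s')-V_\theta(s),\qquad b(\theta)=\mathbb E[\delta_\theta\,g_\theta(s)].$$

We use the primal-dual function of [3] and define the MSPBE by

$$L(\theta,w)=\langle w,b(\theta)\rangle-\tfrac12\mathbb E\langle w,g_\theta(s)\rangle^2,\qquad J(\theta)=\max_{w:\ \theta+w\in\Theta}L(\theta,w)\ \ge 0. \tag{1}$$

By Brouwer's theorem, the map $\theta\mapsto\mathcal P_\Theta(\theta+b(\theta))$ has a fixed point, where $\mathcal P_\Theta$ is the Euclidean projection. At that point $\langle w,b(\theta)\rangle\le0$ for all feasible $w$. Hence $J$ always has a zero.

The MSPBE of [2, 3] maximizes over all $w\in\mathbb R^d$. It is at least $J$, so our lower bounds apply to it as well. We assume no lower bound on the matrix $\mathbb E[g_\theta g_\theta^\top]$. Its trace is bounded when the gradients are, so such an assumption would implicitly bound $d$.

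## 3 Two Estimators

**Sample average estimator.** Let $L_m$ and $J_m$ be defined as in (1), with the average over the $m$ observed transitions in place of the expectation. The first estimator is any zero $\hat\theta_{\rm SA}$ of $J_m$. One exists by the same fixed point argument. We make no claim about the cost of computing it.

**Single-pass estimator.** The second estimator minimizes the time-symmetrized loss

$$\phi(\theta;s,r,s')=\tfrac12V_\theta(s)^2-rV_\theta(s)-\tfrac\gamma2V_\theta(s)V_\theta(s').$$

On a reversible chain, its mean is the potential of [7] up to a constant. We minimize it by Frank–Wolfe steps with a recursive gradient estimate, following [13, 14]. The constants $\tau$ and $\kappa$ are introduced in §4.

> **Algorithm 1** Single-Pass Variance Reduced Policy Evaluation.
>
> 1. Set $\ell=\tau\lceil3\log_2m\rceil+1$, $n=\lfloor m/\ell\rfloor$, $\alpha=\kappa(\log n)/n$ and $\theta^0=0$. If $n<2$ or $\alpha>1/2$, return $0$.
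> 2. For $t=0,\dots,n-1$, let $\phi_t$ be the loss on transition $t\ell+1$, and compute
> $$D^t=\nabla\phi_t(\theta^t)+(1-\alpha)\big(D^{t-1}-\nabla\phi_t(\theta^{t-1})\big),\qquad \theta^{t+1}=(1-\alpha)\theta^t-\alpha D^t/\|D^t\|.$$
> The second term of $D^t$ is omitted at $t=0$, and $0/0:=0$.
> 3. Return $\hat\theta_{\rm VR}=\theta^n$.

## 4 Minimax Analysis

We work under three assumptions.

**Assumption 1.** *For every $s$, the derivatives of $\theta\mapsto V_\theta(s)$ of orders $0,1,2,3$ have operator norm at most $1$ on $\Theta$.*

This gives the per-sample smoothness used in [3], with constants independent of $d$.

**Assumption 2.** *For every $s$, $\operatorname{TV}(P^\tau(s,\cdot),\mu)\le1/4$.*

**Assumption 3.** *For some $\kappa\ge1$ and every $\theta\in\Theta$, $\|V_\theta-V^\star\|_\mu^2\le\kappa J(\theta)$.*

Assumption 3 says that the MSPBE is a faithful objective. It excludes spurious TD fixed points. Since $J$ has a zero, it also forces $V^\star$ to agree $\mu$-almost everywhere with a member of the model. A linear model with $V^\star=V_{\theta^\star}$, $\theta^\star\in\Theta$, satisfies it with $\kappa=2/(1-\gamma)^2$, as the choice $w=(1-\gamma)(\theta^\star-\theta)$ shows.

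**Summary of Main Results** For fixed $\gamma,\kappa,\tau$, define

$$\mathfrak R(m,d,\eta)=\sup_{\text{models}}\ \inf_{\hat V}\ \sup_{\text{processes}}\ \mathbb E\|\hat V-V^\star\|_\mu^2 .$$

The models have $d$ parameters and satisfy Assumption 1. The processes satisfy Assumptions 2–3 and $\operatorname{irr}(P)\le\eta$. The estimator knows the model, may be randomized, and may return any function of the state.

---

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and $\tau\ge15$, then for all $d\ge1$, $m\ge2$ and $\eta\in[0,1]$,*

$$c\,\min\Big\{\frac dm,\ \eta+\frac1{\sqrt m}\Big\}\ \le\ \mathfrak R(m,d,\eta)\ \le\ C\log^2(m)\,\min\Big\{\frac dm,\ \eta+\frac1{\sqrt m}\Big\}, \tag{2}$$

*where $c,C>0$ depend only on $\gamma,\kappa,\tau$.*

---

The sample complexity thus changes abruptly at squared error $\epsilon\asymp\eta$. Above a constant multiple of $\eta$, $\tilde{\mathcal O}(\epsilon^{-2})$ transitions suffice in every dimension. Below a smaller constant multiple, $\Omega(d/\epsilon)$ are necessary.

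By Assumption 3, the lower bound also holds for $\mathbb EJ(\hat\theta)$, for any estimator $\hat\theta$. Lemma 1 below does not use Assumption 3. Consequently, under Assumptions 1–2 alone, the minimax MSPBE is $\tilde\Theta(\min\{1,d/m\})$.

The construction also has a consequence outside reinforcement learning. Consider random vector fields $f:\Theta\to\mathbb R^d$ with

$$\mathbb E\|f(\theta)\|^2\le1,\qquad \mathbb E\|f(\theta)-f(\theta')\|^2\le\|\theta-\theta'\|^2 .$$

The residual $\operatorname{Gap}(\theta)=\max_{\theta'\in\Theta}\langle\mathbb Ef(\theta),\theta'-\theta\rangle$ always has a zero.

**Corollary 1.** *For all sufficiently large $d$, every estimator that receives $m$ independent copies of the entire function $f$ has worst-case risk $\mathbb E\operatorname{Gap}(\hat\theta)\ge c\min\{1,\sqrt{d/m}\}$, where $c>0$ is absolute.*

**Comparison to Prior Work** The guarantees of [3, 5] bound the work needed to reach stationarity. Theorem 1 shows that even a global solution of the empirical problem cannot avoid the dependence on $d$. For linear models, projected TD has squared error $\tilde{\mathcal O}(m^{-1/2})$ whatever the irreversibility [4]. The term $\eta$ therefore requires both nonlinearity and irreversibility.

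The lower bounds of [9, 10] restrict queries or running time, and do not apply to an unrestricted learner that reads whole functions. The bound of [11] concerns empirical risk minimization, on problems that stochastic gradient descent solves at a dimension-free rate. Corollary 1 holds for every estimator in the global oracle model of [15]. For gradient fields, by contrast, variance reduction attains the rate $m^{-1/3}$ in every dimension [13, 14, 16].

### 4.1 Proof Outline

From here on, $c$ and $C$ denote positive constants that may change between lines and never depend on $m$, $d$ or $\eta$.

**Key Lemmas** The first two lemmas analyze the estimators.

**Lemma 1.** *Under Assumptions 1–2, with probability at least $1-2/m^2$,*
$$J(\theta)\le2J_m(\theta)+C\tau d\log^2(m)/m\quad\text{for all }\theta\in\Theta.$$

**Lemma 2.** *Under Assumptions 1–3, if $\operatorname{irr}(P)\le\eta$, then*
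$$\mathbb E\|V_{\hat\theta_{\rm VR}}-V^\star\|_\mu^2\le C\big(\eta+\log(m)/\sqrt m\big).$$

For the lower bound, let $d$ exceed a sufficiently large absolute constant $d_0$, and put $N=\lfloor e^{(d-2)/144}\rfloor-1$. A *path* is an ordering $v=(v_0,\dots,v_N)$ of $\{0,\dots,N\}$ with $v_0=0$. Its edges are the pairs $(v_{k-1},v_k)$.

A *view* is a pair $z=(Z,j)$, where $Z$ is a subset of the edges of some path and $j\in\{0,1,2\}$. Under the law $\mathcal D_v$, the set $Z$ contains each edge of $v$ independently with probability $1/2$, and $j$ is independent and uniform. Let $\mathbb B$ be the ball of radius $4$ in $\mathbb R^d$.

The next lemma builds a vector field whose only solution marks the end of the path.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ and $r_0\in(0,1/10]$, points $u_1,\dots,u_N\in\mathbb B$ at mutual distance at least $1$, and smooth functions $A_z,B_z:\mathbb B\to\mathbb R$ indexed by views, with the following properties. The derivatives of $A_z,B_z$ of orders $0$ to $3$ are bounded by $C_1$. For each path $v$, the field $F=\mathbb E_{z\sim\mathcal D_v}[A_z\nabla B_z]$ and the point $u^\star=u_{v_N}$ satisfy, for all $u\in\mathbb B$:*

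*(i) if $\|u-u^\star\|\ge r_0$, then $\langle F(u),u'-u\rangle\ge c_1$ for some $u'\in\mathbb B$;*

*(ii) if $\|u-u^\star\|\le r_0$, then $\langle F(u),u^\star-u\rangle\ge c_1\|u-u^\star\|^2$.*

We then turn this field into a policy evaluation problem. A *record* is a tuple $(z,\xi,\zeta,\zeta_{v_N})$ whose first three entries are independent, with the following laws:

- $z\sim\mathcal D_v$;
- $\xi$ is uniform on $\{\pm1\}^N$ subject to $\xi_{v_N}=-1$;
- $\zeta$ is uniform on $\{\pm1\}^N$.

**Lemma 4.** *There are $\iota>0$ and $\kappa_0\ge2$, depending only on $\gamma$, and a model satisfying Assumption 1, such that each path $v$ and each $p\in(0,1/6]$ define a process with these properties.*

*(i) Assumptions 2–3 hold with $\tau=15$ and $\kappa=\kappa_0$. Also $\operatorname{irr}(P)\le6p$, and $J$ has exactly one zero.*

*(ii) The state space contains $\{\pm1\}^N$. These states have equal stationary probabilities, their total mass is $q=p/(1+5p)$, and $V^\star(\zeta)=\iota\zeta_{v_N}$ on them.*

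*(iii) A trajectory of $m$ transitions can be simulated without knowing $v$ from $n$ independent records. Here $n$ is independent of $v$ and of the records, and $\mathbb En\le1+mp$.*

After $n$ records, about a $2^{-n}$ fraction of the edges remains unseen. When $n\ll d$, this breaks the path into many fragments whose order cannot be recovered.

**Lemma 5.** *Let $v$ be a uniformly random path. Observe $n$ independent records, where $n$ is independent of $v$ and of the records, and $\mathbb En\le1+d/3000$. With probability at least $1/2$, the posterior law of $v_N$ is uniform on a set of at least two vertices.*

The last ingredient is a version of the standard bound for linear prediction [17].

**Lemma 6.** *For $\kappa\ge2$ and every $d\ge1$, $\mathfrak R(m,d,0)\ge c\min\{d/m,m^{-1/2}\}$.*

**Proof of Theorem 1** Under Assumptions 1 and 3, $\|V_\theta-V^\star\|_\mu^2\le4$ for every $\theta$. Lemma 1 and Assumption 3 therefore bound the risk of $\hat\theta_{\rm SA}$ by $Cd\log^2(m)/m$. Together with Lemma 2, this proves the upper bound.

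For the lower bound, first suppose $d>d_0$ and $\eta>0$. Apply Lemma 4 with $p=\min\{\eta/6,d/(3000m)\}$ and a uniformly random path, and give the estimator the underlying records.

The functions $\zeta\mapsto\zeta_i$ are orthonormal under the uniform law. If the posterior of $v_N$ is uniform on a set $\mathcal C$, every estimate therefore has posterior squared error at least $q\iota^2(1-1/|\mathcal C|)$. Lemma 5 gives

$$\mathfrak R(m,d,\eta)\ge q\iota^2/4\ge c\min\{\eta,d/m\}.$$

Combine this with Lemma 6, using

$$\min\{d/m,\eta+m^{-1/2}\}\le\min\{d/m,\eta\}+\min\{d/m,m^{-1/2}\}.$$

If $\eta=0$ or $d\le d_0$, Lemma 6 alone suffices after decreasing $c$. ∎

**Proof of Corollary 1** Put $p=\min\{1,d/(3000m)\}$ and choose a uniformly random path. With probability $p$, draw $z\sim\mathcal D_v$ and set $f(\theta)=\lambda p^{-1/2}(A_z\nabla B_z)(4\theta)$. Otherwise set $f=0$. Both moment conditions hold for a small absolute $\lambda>0$.

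By Lemma 5, any estimator has $\|4\hat\theta-u^\star\|\ge r_0$ with probability at least $1/4$. On that event, Lemma 3(i) gives $\operatorname{Gap}(\hat\theta)\ge\lambda c_1\sqrt p/4$. ∎

## 5 Conclusions and Extensions

We have determined the minimax error of smooth policy evaluation, up to logarithms, as a function of the sample size, the parameter count and the irreversibility. A faithful projected Bellman error guarantees dimension-free learning only down to the level of the irreversibility.

Several questions remain. Our hard model is a worst-case smooth model on a state space of size doubly exponential in $d$, and we do not claim the lower bound for any standard network architecture. We have also not optimized the logarithmic factor or the dependence on $\gamma$, $\kappa$ and $\tau$.

---

# Supplementary Material

## A Proof of Lemma 1

Assumption 2 implies $\operatorname{TV}(P^{k\tau}(s,\cdot),\mu)\le2^{-k}$. Split the transitions into residue classes modulo the number $\ell$ of Algorithm 1. By successive coupling, a class of size $n$ is within total variation distance $n/m^3$ of an independent sample. These distances sum to at most $m^{-2}$.

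We use the negative quadratic term in $L$ to absorb the variance, as in offset arguments [18]. Fix $\theta,\theta'\in\Theta$, and put

$$w=\theta'-\theta,\qquad X=\langle w,g_\theta(s)\rangle,\qquad Y=\delta_\theta X-X^2/4.$$

Then $|Y|\le\frac72|X|\le7$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{-Y/49}\le\exp\Big(-\tfrac1{49}\big(\mathbb EY-\tfrac14\mathbb EX^2\big)\Big)=e^{-L(\theta,w)/49}.$$

For $n$ independent copies, it follows that $nL(\theta,w)\le\sum_iY_i+49t$ except with probability $e^{-t}$.

Take a $1/m$-net of $\Theta$ with at most $(3m)^d$ points, and let $t=\log(m^3(3m)^{2d})$. Apply the bound to every pair of net points and to each of the at most $m$ nonempty classes. The total failure probability, including the coupling error, is at most $2/m^2$.

Both $Y$ and $L$ are Lipschitz in $(\theta,\theta')$ with an absolute constant. Summing over the classes therefore gives, for all $\theta,\theta'$,

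$$L(\theta,w)\le\frac1m\sum_{i=1}^mY_i+\frac{49\ell t+C}m=2L_m(\theta,w/2)+\frac{49\ell t+C}m .$$

Since $\theta+w/2\in\Theta$, the lemma follows. ∎

## B Proof of Lemma 2

The squared error is at most $4$, so we may assume that $m$ is large enough for $n\ge2$ and $\alpha\le1/2$. By the coupling in Appendix A, we may treat the selected transitions as independent at a cost of $4/m^2$.

Let $\Phi=\mathbb E\phi$ and $\mathcal G(\theta)=\max_{\theta'\in\Theta}\langle\nabla\Phi(\theta),\theta-\theta'\rangle$. Differentiation gives

$$b(\theta)+\nabla\Phi(\theta)=\tfrac\gamma2\mathbb E\big[V_\theta(s')g_\theta(s)-V_\theta(s)g_\theta(s')\big].$$

The right side has norm at most $\eta$. Hence $J\le\mathcal G+2\eta$.

Put $e=V_\theta-V^\star$ and $\Phi_0=-\frac12\langle V^\star,(I-\gamma P)V^\star\rangle_\mu$. The Bellman equation $\mathbb E[r\mid s]=(I-\gamma P)V^\star(s)$ yields

$$\Phi(\theta)-\Phi_0=\tfrac12\langle e,(I-\gamma P)e\rangle_\mu+\tfrac\gamma2\mathbb E\big[V_\theta(s)V^\star(s')-V^\star(s)V_\theta(s')\big].$$

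We have $|V^\star|\le1$ almost everywhere, and $P$ is nonexpansive on $L^2(\mu)$. Together with Assumption 3, this gives

$$\tfrac{1-\gamma}2\|e\|_\mu^2-\eta\ \le\ \Phi(\theta)-\Phi_0\ \le\ \|e\|_\mu^2+\eta\ \le\ \kappa\mathcal G(\theta)+(2\kappa+1)\eta. \tag{3}$$

Let $\varepsilon^t=D^t-\nabla\Phi(\theta^t)$. Each $\nabla\phi_t$ is bounded and Lipschitz, and $\|\theta^t-\theta^{t-1}\|\le2\alpha$. Thus $\varepsilon^t-(1-\alpha)\varepsilon^{t-1}$ has conditional mean zero and norm at most $C\alpha$. It follows that

$$\mathbb E\|\varepsilon^t\|^2\le C(1-\alpha)^{2t}+C\alpha.$$

Smoothness and the choice of the step direction give

$$\Phi(\theta^{t+1})\le\Phi(\theta^t)-\alpha\mathcal G(\theta^t)+2\alpha\|\varepsilon^t\|+C\alpha^2.$$

Set $H_t=\mathbb E\Phi(\theta^t)-\Phi_0-(2\kappa+1)\eta$ and $\vartheta=1-\alpha/\kappa$. By (3),

$$H_{t+1}\le\vartheta H_t+C\alpha(\vartheta^t+\sqrt\alpha).$$

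Since $\vartheta^n\le1/n$ and $\vartheta\ge1/2$, iteration gives

$$H_n\le C\vartheta^n+Cn\alpha\vartheta^{n-1}+C\sqrt\alpha\le C\log(m)/\sqrt m.$$

The first inequality in (3) completes the proof. ∎

## C Proof of Lemma 3

Write $u=(y,x)\in\mathbb C\times\mathbb R^{d-2}$, identifying $\mathbb C$ with $\mathbb R^2$. We embed the path so that $y$ makes one turn around the unit circle while $x$ traverses one edge.

**Step 1: building blocks.** Choose unit vectors $a_0,\dots,a_N\in\mathbb R^{d-2}$ with $|\langle a_k,a_l\rangle|\le1/6$ for $k\ne l$. They exist by a union bound, since a pair of normalized random sign vectors fails with probability at most $2e^{-(d-2)/72}$. Put $u_k=(1,a_k)$.

Fix a smooth function $\sigma$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$, has positive derivative in between, and satisfies $\sigma(0)=\frac12$. Define

$$\psi(x)=\exp\Big(1-\frac1{1-100\|x\|^2}\Big)\mathbf 1\{\|x\|<\tfrac1{10}\},\qquad T(y)=e^{2\pi\mathrm i\,\sigma(2|y|-2)},\qquad U_0(y)=-(1+\mathrm i)y.$$

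Let $Q=[-\frac1{10},\frac{11}{10}]\times[-\frac1{10},\frac1{10}]\subset\mathbb C$. Fix three smooth cutoffs $\mathbb C\to[0,1]$:

- $\chi=1$ for $\frac34\le|y|\le\frac54$, with support in $\frac12<|y|<\frac32$;
- $\chi_0=1$ for $|y|\le\frac14$, with support in $|y|<\frac12$;
- $\chi_1=1$ on $Q$, with support in $[-\frac15,\frac65]\times[-\frac15,\frac15]$.

Note that $T=1$ wherever $\chi\ne1$. For $t\in[0,1]$, the number $1+(T(y)-1)t$ vanishes exactly when $|y|=1$ and $t=\frac12$.

Write $S(y)=\sigma(\pi\operatorname{Arg}y)$, where $\operatorname{Arg}$ is the principal argument. Define

$$U_-=U_0\,[1+(T-1)S],\qquad U_+=U_0\,[1+(T-1)(1-S)].$$

On the region $\{|y|\le\frac12\}\cup\{|\operatorname{Arg}y|\le1\}$, both functions are smooth and vanish only at $0$ and $1$. Expansion at $y=1$ gives

$$U_-=2\pi\sigma'(0)(\mathrm i-1)\overline{(y-1)}+\mathcal O(|y-1|^2),\qquad U_+=2\pi\sigma'(0)(\mathrm i-1)(y-1)+\mathcal O(|y-1|^2). \tag{4}$$

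The zeros of $U_-$ thus have indices $+1$ and $-1$, so its winding number on $\partial Q$ is zero. It has a smooth logarithm near $\partial Q$. Extending that logarithm over $Q$ and exponentiating, we obtain a smooth function $h$, supported in the interior of $Q$, such that $U_-+h$ has no zero in the region. This function is fixed independently of $d$.

**Step 2: embedding the path.** Let $\omega(\varphi)=\sigma(\pi\varphi)-\sigma(\pi(\varphi-2\pi))$. For an edge $(k,l)$, define

$$\Psi_{kl}(y,x)=\chi(y)\sum_{\varphi\in\arg y}\omega(\varphi)\,\psi\big(x-a_k-\sigma(\varphi-\pi)(a_l-a_k)\big),$$

where the sum runs over all real determinations of the argument. The sum of these functions over the edges of $v$ telescopes to

$$\Psi(y,x)=\chi(y)\sum_{\varphi\in\arg y\,\cap\,[-1,\,2\pi N+1]}\big[\sigma(\pi\varphi)-\sigma(\pi(\varphi-2\pi N))\big]\,\psi(x-\Gamma(\varphi)).$$

Here $\Gamma$ is the concatenated curve. It equals $a_{v_k}$ when $|\varphi-2\pi k|\le1$.

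Distinct determinations in this sum give centers $\Gamma(\varphi)$ at distance at least $1/4$. This is clear when both centers are vertices. Otherwise, their difference is

$$(1-t)(a_{v_{k-1}}-a_{v_{l-1}})+t(a_{v_k}-a_{v_l})\quad\text{for some }k<l,\ t\in[0,1].$$

If $t\le\frac12$, its inner product with $a_{v_{k-1}}$ is at least $1-t-(1+t)/6\ge1/4$. If $t\ge\frac12$, use $-a_{v_l}$ instead.

Now define

$$\begin{aligned}U&=U_0\,[1+(T-1)\Psi]+h(y)\psi(x-a_0),\\ K&=\Psi+\chi_1(y)\psi(x-a_0)-\tfrac12\chi_0(y)\|x-a_0\|^2,\end{aligned}\qquad F=\tfrac13(U,\nabla_xK). \tag{5}$$

**Step 3: representation by views.** Let $U^Z=U_1^Z+\mathrm iU_2^Z$ and $K^Z$ be given by (5), with $\Psi$ replaced by $2\sum_{(k,l)\in Z}\Psi_{kl}$. Write $y=y_1+\mathrm iy_2$. For $z=(Z,j)$, put

$$(A_z,B_z)=\begin{cases}(1,\ K^Z),&j=0,\\ (U_j^Z-\partial_{y_j}K^Z,\ y_j),&j=1,2.\end{cases}$$

Since (5) is affine in $\Psi$, we have $\mathbb E[A_z\nabla B_z]=F$.

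Each edge function has derivatives of every fixed order bounded independently of $d$. By the separation in Step 2, at most two edge functions of a path are nonzero near any point. This gives the constant $C_1$.

**Step 4: the only zero is $u^\star$.** For $|y|\le\frac12$, regard $a_0$ as the only center. For $|y|>\frac12$, use the centers of Step 2, which include $a_0$ whenever $\chi_1(y)\ne0$. Let $a$ be a center nearest to $x$, and put $\varrho=\|x-a\|$. The bumps at all other centers vanish at $x$. With $\psi$ evaluated at $x-a$, we obtain

$$U=(1-\psi)U_0(y)+\psi\,\widetilde U(y),\qquad \|\nabla_xK\|=\widetilde k(y)\|\nabla\psi\|+\chi_0(y)\varrho, \tag{6}$$

where there are three cases.

| Position of the center | $\widetilde U$ | $\widetilde k$ |
|---|---|---|
| Start: $\lvert y\rvert\le\frac12$ or $\lvert\varphi\rvert\le1$ | $U_-+h$ | $\chi S+\chi_1$ |
| Middle: $1\le\varphi\le2\pi N-1$ | $U_0T$ | $\chi$ |
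| End: $\lvert\varphi-2\pi N\rvert\le1$ | $U_+$ | $\chi(1-S)$ |

The two terms of $\|\nabla_xK\|$ add because, where $\chi_0\ne0$, both vectors point toward $a_0$.

Thus $\|F(u)\|$ is one of three continuous functions of $(y,\varrho)$. Each has a compact domain, with $|y|\ge\frac12$ in the last two cases and $|\operatorname{Arg}y|\le1$ in the last. These functions and domains do not depend on $d$, $N$ or $v$.

Suppose both expressions in (6) vanish. If $y=0$, then $\varrho=0$ and $U=(U_-+h)(0)\ne0$, a contradiction. Hence $U_0(y)\ne0$, and $U=0$ forces $\psi>0$ and $\widetilde U\ne U_0$.

In each row of the table, $\widetilde U\ne U_0$ implies $\widetilde k>0$. So $\nabla\psi=0$, which gives $\varrho=0$ and then $\widetilde U(y)=0$. This happens only in the end case, at $y=1$.

In the end case, $\|u-u^\star\|^2=|y-1|^2+\varrho^2$. Compactness now shows that, for each $r>0$, there is $c(r)>0$ depending only on $r$ with

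$$\|F(u)\|\ge c(r)\quad\text{whenever }u\in\mathbb B,\ \|u-u^\star\|\ge r. \tag{7}$$

**Step 5: properties (i) and (ii).** Since $\nabla\psi(0)=0$, the Jacobian of $3F$ at $u^\star$ is block diagonal. By (4), its $y$-block has symmetric part $-2\pi\sigma'(0)I$. Its $x$-block is $\frac12\nabla^2\psi(0)=-100I$. The second derivatives of $F$ are bounded by an absolute constant, so (ii) holds for a small absolute $r_0$.

For (i), suppose first that $\|u\|\le3$. Take $u'=u+F(u)/\|F(u)\|$ and apply (7).

If $\|u\|>3$, all bump terms vanish and

$$3\langle F(u),-u\rangle=|y|^2+\chi_0(y)\big(\|x\|^2-\langle a_0,x\rangle\big)\ge\tfrac1{16}.$$

The inequality holds because $\chi_0>0$ forces $\|x\|\ge2$, while $\chi_0<1$ forces $|y|>\frac14$. So $u'=0$ works. ∎

## D Proof of Lemma 4

We use the parameter $u=4\theta\in\mathbb B$. This linear change of variables leaves $J$ unchanged. Constants in this section depend only on $\gamma$.

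**The model.** Fix a smooth nondecreasing $\beta:[0,\infty)\to[0,1]$ with $\beta(t)=t$ for $t\le\frac12$ and $\beta(t)=1$ for $t\ge1$. Put

$$\beta_k(u)=\beta\big(\|u-u_k\|^2/r_0^2\big),\qquad M_\xi=\prod_{k:\,\xi_k=-1}\beta_k\prod_{k:\,\xi_k=1}\sqrt{2-\beta_k^2}.$$

Near any point, at most one $\beta_k$ differs from $1$. Hence

$$M_\xi^2=1+\sum_k\xi_k(1-\beta_k^2). \tag{8}$$

The states are a hub $o$, the triples $(z,\xi,i)$ with $i\in\{1,2,3,4\}$, and the vectors $\zeta\in\{\pm1\}^N$. Let $C_0=4C_1^2$ and

$$(f_1,f_2,f_3,f_4)=\Big(B_z,\ A_z,\ 0,\ \sqrt{C_0-A_z^2-B_z^2}\Big).$$

Define

$$V_u(o)=0,\qquad V_u(z,\xi,i)=\lambda M_\xi(u)f_i(u),\qquad V_u(\zeta)=\iota\sum_k\zeta_k(1-\beta_k(u)).$$

The quantity under the square root in $f_4$ is at least $C_0/2$. Thus Assumption 1 holds for a small absolute $\lambda>0$ and all sufficiently small $\iota>0$. The model does not depend on $v$ or $p$.

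**The process.** At $o$, the chain stays with probability $1-p$. Otherwise it draws a fresh record and makes the excursion

$$o\to(z,\xi,1)\to(z,\xi,2)\to(z,\xi,3)\to(z,\xi,4)\to\zeta\to o.$$

The reward is $\iota\zeta_{v_N}$ at state $\zeta$, and zero elsewhere. Each of the five positions in an excursion has stationary mass $q=p/(1+5p)$. A fresh $\zeta$ has mean zero, so $V^\star(\zeta)=\iota\zeta_{v_N}$ and $V^\star=0$ at all other states. This proves (ii).

The sequence of positions is independent of $v$ and of the records. A trajectory meets at most $1+mp$ excursions in expectation, which proves (iii).

From any state, $P^5(s,o)\ge(1-p)^5\ge0.4$. Therefore $\operatorname{TV}(P^{15}(s,\cdot),\mu)\le0.6^3<1/4$. Transitions other than $(o,o)$ have total probability $6q$, so $\operatorname{irr}(P)\le6p$. It remains to verify Assumption 3 and the uniqueness of the zero.

**The mean TD update.** Put $f_5=0$. Since $\sum_if_i^2=C_0$,

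$$\sum_{i=1}^4(\gamma f_{i+1}-f_i)\nabla f_i=\gamma A_z\nabla B_z,\qquad \sum_{i=1}^4(\gamma f_{i+1}-f_i)f_i=\gamma A_zB_z-C_0.$$

The convention $f_5=0$ correctly accounts for the fourth position, because the next value $V_u(\zeta)$ has conditional mean zero.

Write $\beta_\star=\beta_{v_N}$. By (8), $\mathbb EM_\xi^2=\beta_\star^2$. Also,

$$\mathbb E\big(V_u(\zeta)-\iota\zeta_{v_N}\big)^2=\iota^2\Big(\beta_\star^2+\sum_{k\ne v_N}(1-\beta_k)^2\Big).$$

Adding the contributions of the five positions gives

$$\frac{b(u)}q=\gamma\lambda^2\beta_\star^2F-(\lambda^2R+\iota^2)\,\beta_\star\nabla\beta_\star+\iota^2\sum_{k\ne v_N}(1-\beta_k)\nabla\beta_k, \tag{9}$$

where $R=C_0-\gamma\mathbb E[A_zB_z]\ge3C_0/4$.

**The MSPBE controls the value error.** We claim that every $u\in\mathbb B$ admits $w$ with $u+w\in\mathbb B$ and

$$\langle b(u),w\rangle\ge cq\beta_\star^2,\qquad \mathbb E\langle w,\nabla V_u(s)\rangle^2\le Cq\beta_\star^2,\qquad \|V_u-V^\star\|_\mu^2\le Cq\beta_\star^2. \tag{10}$$

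Suppose first that $\|u-u^\star\|\ge r_0$. Then $\beta_\star=1$ and $\nabla\beta_\star=0$. Take $w=u'-u$ from Lemma 3(i). By (9),

$$\langle b(u),w\rangle\ge q(\gamma\lambda^2c_1-C'\iota^2)$$

for an absolute constant $C'$. Fix $\iota$ small enough that this is at least $q\gamma\lambda^2c_1/2$. The other two bounds hold because the hub contributes zero and the remaining states have mass $5q$.

Now suppose that $t:=\|u-u^\star\|^2/r_0^2\le1$, and take $w=u^\star-u$. The last sum in (9) vanishes, and $\langle\nabla\beta_\star,w\rangle=-2t\beta'(t)$. Lemma 3(ii) gives

$$\langle b(u),w\rangle\ge cq\big(t\beta(t)^2+t\beta(t)\beta'(t)\big)\ge\tfrac12cq\beta_\star^2.$$

For the last step, use the second term when $t\le\frac12$ and the first when $t\ge\frac12$.

Every triple of positive stationary mass has $\xi_{v_N}=-1$, so $M_\xi=\beta_\star$ on this ball. Likewise, $V_u(\zeta)-V^\star(\zeta)=-\iota\zeta_{v_N}\beta_\star$. Thus, at every state of positive mass, $V_u-V^\star$ is $\beta_\star$ times a function with bounded value and gradient. Since $t\beta'(t)\le C\beta(t)$, the other two bounds in (10) follow.

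Finally, (10) gives $L(u,\rho w)\ge q\beta_\star^2(c\rho-C\rho^2)$ for $\rho\in[0,1]$. A small constant $\rho$ yields

$$J(u)\ge cq\beta_\star^2\ge\|V_u-V^\star\|_\mu^2/\kappa_0$$

for a suitable $\kappa_0\ge2$. Since $\beta_\star$ vanishes only at $u^\star$, that point is the only zero of $J$. ∎

## E Proof of Lemma 5

Condition on $n$. The observed edges divide $\{0,\dots,N\}$ into directed fragments, some of which may be single vertices. Say that a vertex $k\ge1$ *passes* if, in every record, $\xi_k=-1$ and $\zeta_k$ equals the last entry of the record.

A path has positive likelihood exactly when it contains all observed edges and its last vertex passes. All such paths have the same likelihood, because each component of a record is uniform on a set whose size does not depend on the path.

A consistent path starts with the fragment containing $0$. It may list the other fragments in any order, provided that the last one ends at a passing vertex. If there are at least two fragments, the posterior of $v_N$ is therefore uniform on the set $\mathcal C$ of passing last vertices of fragments that do not contain $0$.

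Given the true path, each of $v_1,\dots,v_{N-1}$ is a passing last vertex independently with probability $8^{-n}$. Let $X$ count these vertices. At most one of them lies in the fragment of $0$. Hence, if $X\ge2$, the set $\mathcal C$ contains $v_N$ and at least one other vertex.

By Markov's inequality, $n\le4+d/750$ with probability at least $3/4$. For such $n$, and for $d>d_0$,

$$\mathbb E[X\mid n]=(N-1)8^{-n}\ge(N-1)\,8^{-4}e^{-d/360}\ge8.$$

Chebyshev's inequality then gives $\Pr(X\le1\mid n)\le8/49$. Thus $\Pr(X\ge2)\ge\frac34\cdot\frac{41}{49}>\frac12$. ∎

## F Proof of Lemma 6

Let $k=\min\{d,\lceil\sqrt m\rceil\}$ and $a=\frac14\min\{1/k,k/m\}^{1/2}$. Draw states $(j,\epsilon)$ independently and uniformly from $\{1,\dots,k\}\times\{\pm1\}$, and set $V_\theta(j,\epsilon)=\epsilon\theta_j$.

Choose $\theta^\star$ uniformly from $\{\pm a\}^k\times\{0\}^{d-k}$. Let the reward take values $\pm1$ with mean $\epsilon\theta_j^\star$. The chain is reversible and $V^\star=V_{\theta^\star}$. The choice $w=\theta^\star-\theta$ verifies Assumption 3 with $\kappa=2$.

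Changing one sign of $\theta^\star$ changes the law of the trajectory by a Kullback–Leibler divergence of

$$\frac mk\,a\log\frac{1+a}{1-a}\le\frac{3ma^2}k\le\frac3{16}.$$

By Pinsker's inequality, every test of that sign errs with probability at least $1/4$. Apply this to the sign of $\hat V(j,1)-\hat V(j,-1)$. Each error contributes at least $a^2/k$ to $\|\hat V-V^\star\|_\mu^2$. The risk is therefore at least $a^2/4\ge c\min\{d/m,m^{-1/2}\}$. ∎
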